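\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An elementary approach to local estimation in discrete loglinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the composite maximum likelihood estimate of the parameter of a
high-dimensional discrete graphical model. Massam and Wang (2015) obtained its
rate of convergence when the dimension grows with the sample size, and showed
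that its marginal and conditional versions agree.

Our main contribution is a short proof of the rate. We do not expand the
likelihood or control the variation of its Hessian. We square the inequality
$e^u\geq 1+u$ and use the fact that a likelihood ratio has mean one. The
argument needs only one of the two original assumptions, improves the
constants, and covers the global maximum likelihood estimate at the same time.

We also derive the agreement of the marginal and conditional estimates from a
classical factorization, which identifies the marginal estimate at every vertex
of every graph.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be an undirected graph with $p$ vertices, and attach to each
$v\in V$ a variable $X_v$ with finitely many levels. We observe $N$ independent
copies of $X=(X_v,v\in V)$, whose distribution is positive and Markov with
respect to $G$. Such a distribution can be written
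\begin{equation}\label{basic}
P_\theta(x)=\exp\{\ip{\theta}{f(x)}-k(\theta)\},
\end{equation}
where $f(x)$ is a vector of indicators of marginal cells. We want to estimate
the true value $\theta^*$ of the parameter.

For large $p$ the function $k$ is out of computational reach, and one turns to
composite likelihoods (Besag, 1975, Lindsay, 1988). A local maximum likelihood
estimate (mle) is computed around each vertex, and the results are combined by
consensus, for instance by averaging (Liu and Ihler, 2012). The local
likelihoods may be conditional or, as in Meng et al.\ (2014) and Mizrahi et
al.\ (2014), marginal. Massam and Wang (2015), henceforth MW, proved two
theorems on these estimates; see also Wang (2017) and Massam and Wang (2018).
Their Theorem 4.1 equates the marginal and conditional estimates. Their
Theorem 5.1, which we regard as their main theorem, bounds the distance from
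the averaged estimate to $\theta^*$. We keep their numbering of theorems.

Our first contribution is a simpler proof of Theorem \ref{mbound}. The
difficulty in this theorem is that the Fisher information is bounded below only
at $\theta^*$, while the likelihood has to be controlled on a whole ball. MW,
in the manner of Ravikumar et al.\ (2010), expand the loglikelihood, write its
Hessian in terms of Hadamard products, differentiate the entries once more, and
bound the remainder with a second spectral assumption. The shortest alternative
that we know is the self-concordant analysis of Bach (2010, Propositions 1 and
2). There one bounds the third derivative by the second along every line and
integrates the resulting differential inequality. We replace these steps by the
following observation. If $Y$ is a loglikelihood ratio and $Y\geq-2$, then
\begin{equation}\label{idea}
1=\E e^{Y}\geq \E(1+Y/2)^2\geq 1+\E Y+\tfrac14\Var Y .
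\end{equation}
The variance here is taken under $\theta^*$, and in an exponential family it is
exactly the quadratic form of the Fisher information at $\theta^*$. The
information at other points never appears. We obtain Theorem \ref{blocks},
which contains both Theorem \ref{mbound} and its counterpart for the global
mle, Theorem \ref{global}.

Inequality \eqref{idea} bounds a Kullback--Leibler divergence from below by a
variance. Bounds of this kind are not new: Barron and Sheu (1991) used them to
establish the existence and accuracy of the mle in exponential families of
growing dimension, and theirs is the closest argument to ours. Vuffray et al.\
(2016) use a scalar lower bound on the exponential in a similar role, for a
different estimator of the Ising model. Locating an optimum by convexity is
standard (Hjort and Pollard, 1993), and we follow MW in using Hoeffding's
inequality with a union bound. Our contribution is to notice that the single
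line \eqref{idea} does all the analytic work, with no loss in the constants
compared with Bach's method.

Our second contribution concerns Theorem \ref{equal}. MW prove it by comparing
two systems of likelihood equations, after two lemmas on marginal parameters.
We show that it is an instance of a cut (Barndorff-Nielsen, 1978), a device
familiar for tables with response variables (Asmussen and Edwards, 1983). The
device is classical and only its application is ours.

Section 2 fixes the notation. For completeness, Section 3 recalls the result of
MW on faces of the marginal cone. Sections 4 and 5 state the results on
equality and on rates, and the Appendix proves them. No result of MW is used.

\section{Preliminaries}
\subsection{Discrete graphical loglinear models}
Throughout, $p\geq2$ and $\|\cdot\|$ is the Euclidean norm. The variable $X_v$
takes values in a set $I_v$ with at least two elements, one of which is
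labelled $0$. For $U\subset V$ we write $I_U=\prod_{v\in U}I_v$, and $I=I_V$.
For a cell $i\in I$, let
\[
S(i)=\{v: i_v\neq0\},\qquad f_i(x)=\prod_{v\in S(i)}\mathbf 1(x_v=i_v).
\]
The constant $1$ and the indicators of the nonzero levels form a basis of the
functions of $x_v$. Taking products, we see that for each $U\subset V$,
\begin{equation}\label{basis}
\text{the $f_i$ with $S(i)\subset U$ form a basis of the functions of $x_U$.}
\end{equation}
Let $J$ be the set of cells $j$ such that $S(j)$ is nonempty and complete in
$G$. In the baseline parametrization (Letac and Massam, 2012), the model is
\eqref{basic} with $f=(f_j,j\in J)$ and $\theta\in\R^J$. The sample
$x^{(1)},\ldots,x^{(N)}$ is drawn independently from $P_{\theta^*}$.

\subsection{The conditional likelihood of a block}
A \emph{block} is a nonempty set $U\subset V$. We put
\[
J^U=\{j\in J: S(j)\cap U\neq\emptyset\},\qquad d_U=|J^U|,
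\]
and write $f^U$ and $\theta^U$ for the subvectors indexed by $J^U$. The
\emph{fibre} $\Phi^U(x)$ is the set of cells that agree with $x$ outside $U$.
The $f_j$ with $j\in J\setminus J^U$ are constant on fibres. The conditional
probability of $x_U$ given $x_{V\setminus U}$ is therefore
\begin{equation}\label{cond}
P^U_\beta(x)=\exp\{\ip{\beta}{f^U(x)}-k^U(\beta,x)\},\qquad
k^U(\beta,x)=\log\sum_{y\in\Phi^U(x)}e^{\ip{\beta}{f^U(y)}},
\end{equation}
with $\beta=\theta^U$. Since each $S(j)$ is complete, $f^U$ involves only the
vertices of $U$ and of $\partial U$, the set of vertices outside $U$ with a
neighbour in $U$. Thus $k^U(\beta,x)$ depends on $x$ only through
$x_{\partial U}$. The scaled conditional loglikelihood is
\[
l^U(\beta)=\frac1N\sum_{n=1}^N\log P^U_\beta(x^{(n)}),\qquad \beta\in\R^{J^U},
\]
and $\hat\beta^U$ denotes its maximizer. By H\"older's inequality and its case
of equality, $l^U$ is concave, and strictly concave unless some $\Delta\neq0$
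makes $\ip{\Delta}{f^U}$ constant on each fibre $\Phi^U(x^{(n)})$.

Let $\N_v$ and $\N_{2v}$ be the sets of vertices at distance one and two from
$v$. The block $\{v\}$, which we abbreviate to $v$, gives the likelihood of
$X_v$ given $X_{\N_v}$. The block $\{v\}\cup\N_v$ gives the likelihood of
$(X_v,X_{\N_v})$ given $X_{\N_{2v}}$. These are the one-hop and two-hop
conditional likelihoods of MW, who denote their maximizers by
$\hat\theta^{PS_v}$ and $\hat\theta^{PS_{2,v}}$. The block $V$ gives the global
likelihood.

\section{Faces containing the data vector}
The existence of the global mle is governed by the position of the data vector
$t=\sum_n f(x^{(n)})$ (Fienberg and Rinaldo, 2012). Let $\cC$ be the cone
generated by the $f(x)$, $x\in I$. A vector $g$ with $\ip{g}{\cdot}\geq0$ on
$\cC$ defines the face $F_g=\{z\in\cC:\ip gz=0\}$. For subsets
$A_1,\ldots,A_m$ of $V$, let $\pi_r$ be the projection onto the coordinates $j$
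with $S(j)\subset A_r$. The model of the subgraph induced by $A_r$ has cone
$\pi_r\cC$ and data vector $\pi_rt$.

\begin{theorem}\label{faces}
For $r=1,\ldots,m$, let $h_r$ define a face of $\pi_r\cC$ containing $\pi_rt$,
and extend $h_r$ by zeros to $g_r\in\R^J$. Then $\sum_rg_r$ defines the face
$\bigcap_rF_{g_r}$ of $\cC$, and this face contains $t$.
\end{theorem}
\noindent{\bf Proof.} Each $\ip{g_r}{z}=\ip{h_r}{\pi_rz}$ is nonnegative on
$\cC$ and vanishes at $t$. A sum of nonnegative terms vanishes exactly when all
of them do. $\square$

\medskip
\noindent This is the argument of MW in condensed form, and we claim nothing
new for it.

\section{The conditional and marginal estimates}
\subsection{The relaxed marginal model}
Let $\M_v$ be the one-hop neighbourhood $\{v\}\cup\N_v$ or the two-hop
neighbourhood $\{v\}\cup\N_v\cup\N_{2v}$. Its \emph{buffer} $\B_v$ consists of
the vertices of $\M_v$ that have a neighbour outside $\M_v$. The block
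$U=\M_v\setminus\B_v$ contains $v$ and satisfies $\partial U\subset\B_v$. The
relaxed marginal model of MW keeps the interactions of $G$ that meet $U$ and
allows every interaction within $\B_v$. It consists of the distributions on
$I_{\M_v}$ of the form
\begin{equation}\label{relax}
Q_{\beta,\gamma}(x)\propto\exp\Big\{\ip{\beta}{f^U(x)}
+\sum_{i:\;\emptyset\neq S(i)\subset\B_v}\gamma_if_i(x)\Big\},
\end{equation}
and it is fitted by maximum likelihood to the $\M_v$-marginal table.

\subsection{Equality of the estimates}
\begin{theorem}\label{equal}
Let $U=\M_v\setminus\B_v$. The mle $(\hat\beta,\hat\gamma)$ of the model
\eqref{relax} exists if and only if $l^U$ has a maximizer and the
$\B_v$-marginal table has no empty cell. In that case $\hat\beta$ is the unique
maximizer of $l^U$. In particular, $\hat\beta=\hat\theta^{PS_v}$ in the one-hop
case with $\B_v=\N_v$, and $\hat\beta=\hat\theta^{PS_{2,v}}$ in the two-hop
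case with $\B_v=\N_{2v}$.
\end{theorem}
We prove this in Section \ref{pfequal}.

\begin{remark}
The conditions on $\B_v$ in the last sentence do not appear in the statement of
MW, but their proof uses them, as they explain after that statement. They
cannot be dropped, even in the one-hop case. Take the binary path $1-2-3$ and
$v=2$, so that $\B_v=\emptyset$, with cell counts
$2^{\mathbf 1(x_1=x_3)+\mathbf 1(x_2=x_3)}$. The empirical logit of $X_2$ given
$(X_1,X_3)$ is $(2x_3-1)\log2$. The conditional model fits it exactly and
estimates the interaction of $X_1$ and $X_2$ by $0$. The relaxed model is the
path model itself. Its mle reproduces the $\{1,2\}$-marginal table, whose
entries are $5,4,4,5$, and estimates the same interaction by $\log(25/16)$.
\end{remark}

\section{Asymptotic properties of the composite estimate}
For a block $U$, let $\E_n$, $\Var_n$ and $\Cov_n$ refer to the distribution
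$P_{\theta^*}$ conditioned on the fibre $\Phi^U(x^{(n)})$. The score and the
Fisher information of $l^U$ at the true parameter are
\begin{equation}\label{score}
s^U=\frac1N\sum_{n=1}^N\big(f^U(x^{(n)})-\E_nf^U\big),\qquad
H^U=\frac1N\sum_{n=1}^N\Cov_n f^U .
\end{equation}
When $U=\{v\}$ and $j\in J^v$, we have on the $n$-th fibre
\begin{equation}\label{W}
f_j(x)=\mathbf 1(x_v=j_v)\,W^{n,v}_j,\qquad
W^{n,v}_j=\prod_{w\in S(j)\setminus\{v\}}\mathbf 1(x^{(n)}_w=j_w).
\end{equation}
Taking covariances in \eqref{W} gives the Hadamard product form in which MW
write $H^v$. Their two assumptions read
\begin{enumerate}
\item[(A)] $\displaystyle\max_{v\in V}\lambda_{\max}
\Big(\frac1N\sum_{n=1}^NW^{n,v}(W^{n,v})^t\Big)\leq D_{\max}$;
\item[(B)] $\displaystyle C_{\min}=\min_{v\in V}\lambda_{\min}(H^v)>0$.
\end{enumerate}
These are conditions on the sample. As in the proof of MW, a conclusion holds
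``with probability $\alpha$'' if there is an event of probability $\alpha$ on
which it holds whenever the hypotheses do. The composite mle $\hat\theta$ is
obtained by letting $\hat\theta_j$ be the average of the $\hat\beta^v_j$ over
$v\in S(j)$.

\begin{theorem}\label{mbound}
Let $C>0$ satisfy $p^{C^2/2}\geq2\sum_vd_v$. Under (A), (B) and
\[
\frac N{\log p}\geq\max_{v\in V}\Big(\frac{10\,CD_{\max}d_v}{C_{\min}^2}\Big)^2,
\]
we have, with probability greater than $1-2p^{-C^2/2}\sum_vd_v$,
\[
\|\hat\theta-\theta^*\|\leq\frac{5C}{C_{\min}}\sqrt{\frac{\sum_vd_v\log p}{N}} .
\]
\end{theorem}

For the global mle $\hat\theta^G$, the corresponding assumptions are
\begin{enumerate}
\item[(A$'$)] $\lambda_{\max}\big(\sum_{x\in I}f(x)f(x)^t\big)\leq D_{\max}$;
\item[(B$'$)] $\kappa^*=\lambda_{\min}(H^V)>0$, where $H^V=k''(\theta^*)$.
\end{enumerate}

\begin{theorem}\label{global}
Let $C>0$ satisfy $p^{2C^2}\geq2|J|$. Under (A$'$), (B$'$) and
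$N/\log p\geq(40\,C|J|D_{\max}/\kappa^{*2})^2$, we have, with probability
greater than $1-2p^{-2C^2}|J|$,
\[
\|\hat\theta^G-\theta^*\|\leq\frac{5C}{\kappa^*}\sqrt{\frac{|J|\log p}{N}} .
\]
\end{theorem}

Both theorems are special cases of the next one, which has no assumption of
type (A). Let $\cU$ be any family of blocks covering $V$, and let
$\hat\theta_j$ be any convex combination of the $\hat\beta^U_j$ over the blocks
$U\in\cU$ that meet $S(j)$.

\begin{theorem}\label{blocks}
Let $C>0$ and $d_\cU=\sum_{U\in\cU}d_U$. Suppose that
\begin{equation}\label{size}
c=\min_{U\in\cU}\lambda_{\min}(H^U)>0\qquad\text{and}\qquad
\frac N{\log p}\geq\max_{U\in\cU}\Big(\frac{2Cd_U}{c}\Big)^2 .
\end{equation}
Then, with probability at least $1-2p^{-2C^2}d_\cU$, every $\hat\beta^U$ exists
and is unique, and
\[
\|\hat\theta-\theta^*\|\leq\frac{4C}{c}\sqrt{\frac{d_\cU\log p}{N}} .
\]
\end{theorem}
The proofs are in Sections \ref{pfblocks} and \ref{pfmw}. They also show that,
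in the setting of Theorem \ref{mbound}, the threshold for $N$ in \eqref{size}
is smaller than the original one by a factor of at least $400$.

\section{Conclusion}
We have recovered the rate of convergence of the composite mle from the
normalization of a likelihood ratio, concavity and Hoeffding's inequality. The
proof uses only that the sufficient statistics take values in $[0,1]$, so it
treats the one-hop, two-hop and global likelihoods alike and needs no spectral
bound on the design. We have also seen that the relaxed marginal estimate is
always a conditional estimate, the conditioning being on the buffer.

\section{Appendix}
\subsection{Proof of Theorem \ref{equal}}\label{pfequal}
Since $\partial U\subset\B_v$, the function $k^U(\beta,x)$ depends on $x$ only
through $x_{\B_v}$. By \eqref{cond} and \eqref{relax},
\[
Q_{\beta,\gamma}(x)=P^U_\beta(x)\,q(x_{\B_v}),\qquad
q(x_{\B_v})\propto\exp\Big\{k^U(\beta,x)+\sum_i\gamma_if_i(x)\Big\},
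\]
where $q$ is the $\B_v$-marginal of $Q_{\beta,\gamma}$. By \eqref{basis}, for
each fixed $\beta$ the map $\gamma\mapsto q$ is a bijection onto the positive
distributions on $I_{\B_v}$. We may therefore take $\beta$ and $q$ as free
parameters, and the loglikelihood is
\[
N\,l^U(\beta)+\sum_{n=1}^N\log q(x^{(n)}_{\B_v}).
\]
A pair maximizes this sum exactly when it maximizes each term. The second term
is a saturated multinomial loglikelihood. It has a positive maximizer, the
empirical distribution, exactly when no cell of the $\B_v$-marginal table is
empty. When this holds, the sample meets every fibre in $I_{\M_v}$. If
$\ip{\Delta}{f^U}$ is constant on each of these, it is identically zero, because
$f^U(x)=0$ when $x_U=0$. Then $\Delta=0$ by \eqref{basis}. So $l^U$ is strictly
concave and its maximizer is unique. The two particular cases are $U=\{v\}$ and
$U=\{v\}\cup\N_v$. $\square$

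\subsection{Proof of Theorem \ref{blocks}}\label{pfblocks}
We begin with a deterministic lemma. It concerns a single block $U$, which we
drop from the notation, and we write $\beta^*=(\theta^*)^U$.

\begin{lemma}\label{key}
If $\lambda_{\min}(H)\geq c>0$ and $\|s\|<c/(2\sqrt d)$, then $l$ has a unique
maximizer $\hat\beta$, and $\|\hat\beta-\beta^*\|\leq4\|s\|/c$.
\end{lemma}
\noindent{\bf Proof.} Let $\|\Delta\|\leq2/\sqrt d$ and
$Y=\log(P_{\beta^*+\Delta}/P_{\beta^*})$. On the $n$-th fibre, $Y$ equals
$\ip\Delta f$ plus a constant, so any two of its values differ by at most
$\sum_j|\Delta_j|\leq2$. One of these values is nonnegative, because
$\E_ne^Y=1$. Hence $Y\geq-2$, and we may square $e^{Y/2}\geq1+Y/2\geq0$ to get
\[
1=\E_ne^Y\geq1+\E_nY+\tfrac14\E_nY^2\geq1+\E_nY+\tfrac14\Var_n\ip\Delta f .
\]
It follows that
\[
Y(x^{(n)})=\ip{\Delta}{f(x^{(n)})-\E_nf}+\E_nY
\leq\ip{\Delta}{f(x^{(n)})-\E_nf}-\tfrac14\Var_n\ip\Delta f .
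\]
Averaging over $n$ gives
\begin{equation}\label{quad}
l(\beta^*+\Delta)-l(\beta^*)\leq\ip\Delta s-\tfrac14\Delta^tH\Delta
\leq\|\Delta\|\Big(\|s\|-\frac c4\|\Delta\|\Big).
\end{equation}
Let $\hat\Delta$ maximize the left side over the ball
$\|\Delta\|\leq2/\sqrt d$. The maximum is nonnegative, so \eqref{quad} yields
$\|\hat\Delta\|\leq4\|s\|/c<2/\sqrt d$. Thus $\beta^*+\hat\Delta$ is a local
maximizer of $l$. Since $H$ is positive definite, no $\Delta\neq0$ makes
$\ip\Delta f$ constant on all $N$ fibres. So $l$ is strictly concave, and this
local maximizer is the unique global one. $\square$

\medskip
We use Hoeffding's inequality (Hoeffding, 1963, Theorem 1) in the following
form: the average of $N$ independent variables with values in $[0,1]$ differs
from its mean by $\epsilon$ or more with probability at most
$2e^{-2N\epsilon^2}$.

\medskip
\noindent{\bf Proof of the theorem.} Put $\epsilon=C\sqrt{(\log p)/N}$. Fix
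$U\in\cU$ and $j\in J^U$. Given all the $x^{(n)}_{V\setminus U}$, the
indicators $f_j(x^{(n)})$ are independent with means $\E_nf_j$. Therefore
$|s^U_j|\geq\epsilon$ has probability at most $2p^{-2C^2}$, conditionally and
hence unconditionally. By a union bound, with probability at least
$1-2p^{-2C^2}d_\cU$ we have $\|s^U\|<\epsilon\sqrt{d_U}$ for all $U\in\cU$.

Condition \eqref{size} says that $\epsilon\sqrt{d_U}\leq c/(2\sqrt{d_U})$, so
on this event Lemma \ref{key} applies to every block. The square of a convex
combination of numbers is at most the sum of their squares, and so
\[
\|\hat\theta-\theta^*\|^2\leq\sum_{U\in\cU}\|\hat\beta^U-(\theta^*)^U\|^2
\leq\frac{16}{c^2}\sum_{U\in\cU}\|s^U\|^2\leq\frac{16\,\epsilon^2d_\cU}{c^2}.
\qquad\square
\]

\subsection{Proof of Theorems \ref{mbound} and \ref{global}}\label{pfmw}
It remains to compare constants. An indicator has variance at most $1/4$, and
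the diagonal entries of a symmetric matrix lie between its extreme eigenvalues.
By \eqref{W}, for any $v$ and $j\in J^v$,
\[
C_{\min}\leq H^v_{jj}\leq\frac1{4N}\sum_{n=1}^N(W_j^{n,v})^2\leq\frac{D_{\max}}4 .
\]
The hypotheses of Theorem \ref{mbound} therefore give
$N/\log p\geq(40\,Cd_v/C_{\min})^2$ for all $v$. This implies \eqref{size} for
the family of single vertices, with $c=C_{\min}$. Theorem \ref{mbound} follows
from Theorem \ref{blocks}, since $4<5$ and $p^{-2C^2}<p^{-C^2/2}$.

In the global case, $\kappa^*\leq H^V_{jj}\leq1/4$ and
$D_{\max}\geq\sum_xf_j(x)^2\geq1$. The hypotheses of Theorem \ref{global} thus
give $N/\log p\geq(160\,C|J|/\kappa^*)^2$. We apply Theorem \ref{blocks} to
$\cU=\{V\}$, with $5C/4$ in place of $C$. This yields the stated bound, with a
failure probability strictly less than $2p^{-2C^2}|J|$. $\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
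\setlength{\itemsep}{0pt}}
\small
\item Asmussen, S. and Edwards, D. (1983). Collapsibility and response
variables in contingency tables. {\it Biometrika} {\bf 70}, 567--578.
\item Bach, F. (2010). Self-concordant analysis for logistic regression.
{\it Electron. J. Stat.} {\bf 4}, 384--414.
\item Barndorff-Nielsen, O. (1978). {\it Information and Exponential Families
in Statistical Theory.} Wiley.
\item Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions
by sequences of exponential families. {\it Ann. Statist.} {\bf 19}, 1347--1369.
\item Besag, J. (1975). Statistical analysis of non-lattice data.
{\it The Statistician} {\bf 24}, 179--195.
\item Fienberg, S. E. and Rinaldo, A. (2012). Maximum likelihood estimation in
log-linear models. {\it Ann. Statist.} {\bf 40}, 996--1023.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Technical report, arXiv:1107.3806.
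\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30.
\item Letac, G. and Massam, H. (2012). Bayes factors and the geometry of
discrete hierarchical loglinear models. {\it Ann. Statist.} {\bf 40}, 861--890.
\item Lindsay, B. G. (1988). Composite likelihood methods.
{\it Contemp. Math.} {\bf 80}, 221--239.
\item Liu, Q. and Ihler, A. (2012). Distributed parameter estimation via
pseudo-likelihood. {\it Proc. 29th International Conference on Machine Learning.}
\item Massam, H. and Wang, N. (2015). A local approach to estimation in
discrete loglinear models. arXiv:1504.05434.
\item Massam, H. and Wang, N. (2018). Local conditional and marginal approach
to parameter estimation in discrete graphical models.
{\it J. Multivariate Anal.} {\bf 164}, 1--21.
\item Meng, Z., Wei, D., Wiesel, A. and Hero, A. O. (2014). Marginal
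likelihoods for distributed parameter estimation of Gaussian graphical models.
{\it IEEE Trans. Signal Process.} {\bf 62}, 5425--5438.
\item Mizrahi, Y. D., Denil, M. and de Freitas, N. (2014). Distributed
parameter estimation in probabilistic graphical models. {\it Advances in Neural
Information Processing Systems} {\bf 27}. arXiv:1406.3070.
\item Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010).
High-dimensional Ising model selection using $\ell_1$-regularized logistic
regression. {\it Ann. Statist.} {\bf 38}, 1287--1319.
\item Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016).
Interaction screening: efficient and sample-optimal learning of Ising models.
{\it Advances in Neural Information Processing Systems} {\bf 29}.
arXiv:1605.07252.
\item Wang, N. (2017). {\it Maximum Likelihood Estimate in Discrete
Hierarchical Log-linear Models.} Ph.D. thesis, York University, Toronto.
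\end{list}

\end{document}
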